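\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mission}{\textsc{mission}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Convergence of MISSION: A Short Proof using Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feature selection in very high dimensions must be done without storing the weight vector. The \mission{} algorithm keeps its gradient updates in a Count-Sketch, and its main theorem says that the error contracts geometrically, up to terms due to the noise and the sketch. The existing proof uses two uniform concentration lemmas, each with its own covering argument. In this paper, we give a self-contained proof that uses one chi-squared bound, one union bound, and one rounding step. The conclusion holds for all iterations at once, with explicit constants. We also show that the hypotheses, as originally printed, are vacuous, and we prove the theorem in a corrected form that is not.
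\end{abstract}

\section{Introduction}

Feature selection asks which few of $p$ measured variables explain a response. When $p$ is too large for a dense weight vector to fit in memory, one can run iterative hard thresholding (IHT), which keeps $k$ weights and forgets the others \citep{bd}. The \mission{} algorithm of \citet{mission} remembers all past gradients in compressed form. Theorem~1 of that paper states that, with $n>Ck\log p$ Gaussian samples, each full-gradient step shrinks the distance to the true $k$-sparse vector by a constant factor, up to additive errors.

The algebra behind this theorem is already short: it is the analysis of IHT due to \citet{foucart}, with error terms for the sketch. The difficulty is that the iterates depend on the data, so the random terms must be controlled uniformly over sparse vectors. \citet{mission} use one lemma for the design and another for the noise, and appeal to a covering argument in each.

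The design lemma is the restricted isometry property, which has several well-known proofs. The elementary ones \citep{bddw,mpt} take a Euclidean net on each support and bound its size by comparing volumes. The approximation leaves a remainder of the same kind as the original vector, which must be removed by an infinite expansion or a self-bounding inequality. Nets can be avoided by Gaussian comparison and concentration of measure \citep{ds}, or by the variational formula for entropy together with a volume ratio \citep[Proposition~2]{zh}. We will need none of these tools.

{\bf Contributions:} Our proof rests on two observations. First, rounding an $s$-sparse unit vector to multiples of $1/s$ leaves a remainder of $\ell_1$-norm at most one. This remainder is a combination of coordinate vectors, which \emph{already lie on the grid}, so the approximation ends after one step. The grid has $p^{\mathcal{O}(s)}$ points, which is just what the condition $n>Ck\log p$ allows. Second, the noise is one more Gaussian column of the design, so it needs no lemma of its own. The entire proof is in Section~\ref{sec:main}. Section~\ref{sec:discussion} justifies three corrections to the original hypotheses and is not used in the proof.

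We keep the thresholding inequality of \citet{foucart} and the accounting of sketch errors of \citet{mission}. Placing the sparse unit vectors in twice the convex hull of a finite set is an idea found in \citet[Lemma~2.3]{mpt}, where it is done by volumes and iteration. Grids were used to bound bilinear forms by \citet{fks} and \citet{fo}, and as nets in a restricted isometry proof by \citet{sv}. Appending a column to the design is familiar from sketched least squares \citep{sarlos}. What we add is the one-step treatment of the remainder, which is elementary enough that it may be folklore, and the resulting proof.

\section{Review: The Count-Sketch and the \mission{} Algorithm}

A Count-Sketch \citep{ccf} is a table of $m$ counters in $d$ rows, with $d$ odd. In each row, every coordinate of a vector $b\in\R^p$ is multiplied by a random sign and added to a random counter. This defines a linear map $\psi:\R^p\to\R^m$. The decoder $\varphi$ estimates each coordinate by the median of its $d$ sign-corrected counters and keeps the $k$ estimates of largest magnitude. Our proof uses only that $\psi$ is linear and that the output of $\varphi$ is $k$-sparse.

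Given data $X\in\R^{n\times p}$ and $y\in\R^n$, full-gradient \mission{} starts from the empty table $h^0=0$ and repeats
\begin{equation}
\beta^t=\varphi(h^t),\qquad h^{t+1}=h^t+\psi\Big(\tfrac1n X^T(y-X\beta^t)\Big).
\end{equation}

\section{Problem Formulation}

Let $p\ge2$ and $1\le k\le p$, and write $\|\cdot\|$ for the Euclidean norm. The data follow the model
\begin{equation}
y=X\beta^\ast+w,\qquad w=\sigma_w g,
\end{equation}
where $\beta^\ast$ is $k$-sparse, $\sigma_w\ge0$, and all entries of $X$ and $g$ are independent $\mathcal{N}(0,1)$ variables. See Section~\ref{sec:noise} for this normalization. Let $H_k(b)$ keep the $k$ entries of $b$ of largest magnitude, with ties broken by a fixed rule. It is a nearest $k$-sparse vector to $b$.

The sketch enters the theorem through two quantities. The first, $\ve_1$, comes from the assumption of \citet{mission}, which we impose only on the table in use at round $t$.

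\begin{assumption}\label{ass}
There is $\tilde\beta^t\in\R^p$ with $\psi(\tilde\beta^t)=h^t$ and $\|\tilde\beta^t-H_k(\tilde\beta^t)\|\le\ve_1$.
\end{assumption}

By linearity, the next table $h^{t+1}$ is then the sketch of
\[
\gamma^{t+1}=\tilde\beta^t+\tfrac1nX^T(y-X\beta^t).
\]
The second quantity, $\ve_2$, is a bound on the decoding error $\err(b)=\|\varphi(\psi(b))-H_k(b)\|$. The original paper takes it to be a bound for every $b$. We use the error actually incurred,
\begin{equation}\label{eq:eps2}
\ve_2=\max\big\{\err(\tilde\beta^t),\ \err(\gamma^{t+1})\big\}.
\end{equation}
This is a definition and assumes nothing about the sketch. The theorem with this value implies the theorem with any upper bound in its place.

\section{The Convergence of \mission{}}\label{sec:main}

\begin{theorem}\label{thm}
Let $\delta\in(0,\frac13)$ and $\rho\in(0,\frac12)$. Set $1+\mu=128\,(37+\log_2\frac1\delta)$ and $C=(1+\mu)/\rho^2$. If $n>Ck\log p$, then with probability at least $1-\delta$,
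\begin{equation}\label{eq:main}
\|\beta^{t+1}-\beta^\ast\|\le2\rho\,\|\beta^t-\beta^\ast\|+2\sqrt{\frac{\sigma_w^2(1+\mu)k\log p}{n}}+2\ve_1+3\ve_2
\end{equation}
simultaneously for every sketch and every round $t$ at which Assumption~\ref{ass} holds.
\end{theorem}

Inequality \eqref{eq:main} is that of \citet{mission}, where $\mu$ is an unspecified constant depending on $\delta$. It holds for every table size, and so for $m>Ck\log^2p$. If $\ve_2$ is replaced by a number that each of the two errors in \eqref{eq:eps2} exceeds with probability at most $\delta$, then \eqref{eq:main} holds at round $t$ with the original probability $1-3\delta$. Since $2\rho<1$, bounds on $\ve_1$ and $\ve_2$ that hold at all rounds give geometric convergence, up to the additive terms divided by $1-2\rho$.

The proof needs one lemma, and the lemma needs only the chi-squared bound
\begin{equation}\label{eq:chi}
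\mathbb{P}\big[\,|\chi_n^2/n-1|>\tau\,\big]\le2e^{-n\tau^2/8},\qquad 0<\tau\le1.
\end{equation}
This follows from Markov's inequality with $\theta=\pm\tau/4$, because $\log\mathbb{E}\,e^{\theta(\chi_n^2-n)}=n\sum_{j\ge2}\frac{(2\theta)^j}{2j}\le2n\theta^2$ for $|\theta|\le\frac14$.

Append the noise to the design, and put
\[
G=[\,X\ \ g\,],\qquad A=I_{p+1}-\tfrac1nG^TG,\qquad s=2k+1,\qquad \kappa=\sqrt{\frac{(1+\mu)k\log p}{n}}<\rho .
\]

\begin{lemma}\label{lem}
With probability at least $1-\delta$, all $s$-sparse $u,v\in\R^{p+1}$ satisfy $\langle u,Av\rangle\le\kappa\|u\|\|v\|$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of $s$-sparse vectors of norm at most one whose entries are multiples of $1/s$. Each is a sum of $s$ vectors $\frac js e_i$ with integers $|j|\le s$. Since $2s+1\le p^4$, $p+1\le p^2$ and $s\le3k$, we have $|\Gamma|\le((2s+1)(p+1))^s\le p^{18k}$.

For fixed $z\ne0$, the ratio $\|Gz\|^2/\|z\|^2$ is a $\chi_n^2$ variable. Let $\tau=\kappa/4$. By \eqref{eq:chi}, we have $|\langle z,Az\rangle|\le\tau\|z\|^2$ for all $z\in\Gamma+\Gamma$, except with probability at most
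\[
2p^{36k}e^{-n\tau^2/8}=2\,(p^k)^{-\log_2(2/\delta)}\le\delta .
\]
As $\Gamma=-\Gamma$, all $a,b\in\Gamma$ then satisfy
\[
\langle a,Ab\rangle=\frac{\langle a+b,A(a+b)\rangle-\langle a-b,A(a-b)\rangle}{4}\le\tau\,\frac{\|a\|^2+\|b\|^2}{2}\le\tau .
\]

Now let $u,v$ be $s$-sparse unit vectors. Round the entries of $u$ toward zero to multiples of $1/s$. The result $a$ lies in $\Gamma$, and
\[
u=a+\sum_i|u_i-a_i|\,(\pm e_i),\qquad \sum_i|u_i-a_i|\le1 .
\]
Since $\pm e_i\in\Gamma$, the vector $u$ is a nonnegative combination of points of $\Gamma$ with total weight at most $2$. So is $v$, and bilinearity gives $\langle u,Av\rangle\le4\tau=\kappa$. The general case follows by scaling.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm}}
We work on the event of Lemma~\ref{lem}, which depends only on $X$ and $g$. Write $\gamma=\gamma^{t+1}$ and
\[
u=H_k(\gamma)-\beta^\ast,\qquad v=(\beta^t-\beta^\ast,\,-\sigma_w).
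\]
Both $(u,0)$ and $v$ are $s$-sparse. Since $Gv=X\beta^t-y$, the first $p$ coordinates of $Av$ form the vector $(\gamma-\beta^\ast)-(\tilde\beta^t-\beta^t)$. Also $\|\tilde\beta^t-\beta^t\|\le\ve_1+\ve_2$, by the triangle inequality through $H_k(\tilde\beta^t)$.

Because $\beta^\ast$ is $k$-sparse, $\|\gamma-H_k(\gamma)\|^2\le\|\gamma-\beta^\ast\|^2$. Expanding this gives
\begin{align*}
\|u\|^2\le2\langle u,\gamma-\beta^\ast\rangle
&=2\langle(u,0),Av\rangle+2\langle u,\tilde\beta^t-\beta^t\rangle\\
&\le2\|u\|\,\big(\kappa\|v\|+\ve_1+\ve_2\big).
\end{align*}
The iterate $\beta^{t+1}=\varphi(\psi(\gamma))$ is within $\ve_2$ of $H_k(\gamma)$, so
\[
\|\beta^{t+1}-\beta^\ast\|\le\|u\|+\ve_2\le2\kappa\|v\|+2\ve_1+3\ve_2 .
\]
Finally, $\kappa\|v\|\le\rho\|\beta^t-\beta^\ast\|+\kappa\sigma_w$, which gives \eqref{eq:main}. \qed

\section{Discussion}\label{sec:discussion}

Our hypotheses differ from the printed ones in three places. We show here why each change is needed.

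\subsection{On Assumption~\ref{ass}}

The original assumption asks for a nearly sparse preimage of \emph{every} $h\in\R^m$, with a single $\ve_1$. It implies ours, but it cannot hold when $m>k$. Indeed, the sketches of $k$-sparse vectors form a finite union of proper subspaces of $\R^m$. Some $h$ has positive distance from this union, and the distance of $\lambda h$ grows linearly in $\lambda>0$. The assumption would bound all these distances by $\|\psi\|_{\mathrm{op}}\,\ve_1$.

Since $m>Ck\log^2p$ forces $m>k$, the theorem as printed is vacuously true. Its content lies in the round-by-round statement, which is what the original proof addresses and what we have proved. The next two examples concern that statement.

\subsection{On the Decoding Error}

Lemma~1 of \citet{mission} asserts, without proof, that a constant $\ve_2$ works for all vectors once $m\ge C_1k\log^2p$. We have not used this assertion. In fact, \eqref{eq:main} is false with any $\ve_2$ that does not depend on the signal.

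Take $k=1$, $\sigma_w=0$ and $\beta^\ast=\lambda e_1$ with $\lambda>0$. At $t=0$ we have $\beta^0=0$, and we may take $\tilde\beta^0=0$ and $\ve_1=0$. Use fully random hashes, and let $p\to\infty$ with $C\log p<n\le\log^3p$ and $C\log^2p<m\le\log^3p$. Let $x_i$ be the columns of $X$. By Chebyshev's inequality, with probability $1-o(1)$ we have $\|x_1\|\ge1$ and each of the $d$ counters of the first coordinate receives at least $\sqrt p$ other coordinates.

Condition on such an $x_1$ and such a sketch. The entries $\gamma^1_i=\lambda\langle x_i,x_1\rangle/n$ with $i\ge2$ are independent Gaussians. Each of the $d$ estimates of the first coordinate is therefore Gaussian with standard deviation at least $\lambda p^{1/4}/n$. The probability that any of them lies in $(0,2\lambda)$ is at most $dnp^{-1/4}=o(1)$. The first entry of $\beta^1$ is zero or one of these estimates, so $\|\beta^1-\beta^\ast\|\ge\lambda$ with probability $1-o(1)$, uniformly in $\lambda$. Hence \eqref{eq:main} requires $3\ve_2\ge(1-2\rho)\lambda$, and $\lambda$ is arbitrary.

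\subsection{On the Noise Level}\label{sec:noise}

The lemmas of \citet{mission} take $X_{ij}\sim\mathcal{N}(0,1/n)$ and $w\sim\mathcal{N}(0,\sigma_w^2I_n)$, and their proof uses unit step size. Multiplying those data by $\sqrt n$ gives our model and iteration with noise level $\sqrt n\,\sigma_w$. Theorem~\ref{thm} thus covers that scaling too, with the noise term multiplied by $\sqrt n$.

The printed noise term cannot hold in that scaling. Take $\beta^\ast=0$, $k=1$, $\sigma_w>0$, a fixed large $p$, and the exact sketch $\psi=\mathrm{id}$, $\varphi=H_1$. At $t=0$ we have $\ve_1=\ve_2=0$ and $\|\beta^1\|\ge|\langle x_1,w\rangle|$. As $n\to\infty$, this lower bound tends in law to $|\mathcal{N}(0,\sigma_w^2)|$, while the right side of \eqref{eq:main} tends to zero. We have used the normalization in which the printed inequality is correct.

\section{Conclusion and Future Work}

We proved the contraction inequality for \mission{} from a single union bound over an explicit grid, which controls the design and the noise together. Like the original inequality, it bounds the estimation error in terms of $\ve_1$ and $\ve_2$ and does not show that they are small. A natural next step is to find conditions on the data and the table size under which they are. Such an analysis must deal with the dependence of the gradients on the hash functions, an obstacle that \citet{tai} met for a related algorithm.

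\end{document}
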